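# Optimal Clipping for Off-Policy Safety Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Dejavu (Tangri & Calliess, 2026) certifies a candidate policy from a baseline's trajectories by clipping cumulative importance weights, and its guarantee assumes that the clip never binds. We determine how well any statistic can do without that assumption. Under a per-state trust region, the answer depends on one random variable, the *peak weight* $L\propto\sup_t\gamma^t\rho_{0:t}$. We construct an unbiased statistic that lies in $[0,L]$ and ignores every cost incurred before the peak. Clipped at $w$, it has bias $\mathbb E(L-w)^+$, and no statistic of range $w$ has less. Betting on it attains the minimax data cost of a safety test, including the leading constant. For Gaussian policies, the bias of the cumulative clip is polynomially larger. For arbitrary policies, a model-free recursion comes within a logarithmic factor of the best statistic that knows the dynamics, and this factor is necessary for statistics that never overestimate.

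## 1 Introduction

An *off-policy safety test* decides whether a candidate policy meets a cost limit, using only trajectories of a baseline policy. Tangri & Calliess (2026) build such a test from *per-decision importance sampling* (PDIS) and a betting confidence sequence. Their confidence sequence needs a bounded statistic, so they clip each cumulative importance weight. They choose this clip over the per-step clip because of its smaller bias.

The choice matters because the bias can make an unsafe candidate look safe. Their Assumption 4.2 excludes it by requiring that the clip never bind. This fails for distinct Gaussian policies with a common covariance. It also fails in their experiments, where the retained mass, which the assumption forces to be one, is 0.80, 0.92 and 0.98.

This paper asks: *over all functions of a trajectory, how small can the bias be at a given range, and how little data does a valid test then need?*

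We answer with the following contributions:

- **The optimal statistic** (Section 4): The least bias is the value of an optimal stopping problem. Under a trust region, one explicit statistic attains it at every range. Among nonnegative unbiased statistics, it also minimizes the worst-case value of every increasing convex loss.
- **The minimax data cost** (Section 5): The multi-step test is, to first order, exactly as hard as a one-step test whose importance weight is the peak weight.
- **A statistic for arbitrary policies** (Section 6): If knowledge of the dynamics permits bias $B$, a recursion without that knowledge has bias at most $B\ln(e/B)$. A lower bound matches this.
- **Rates for Gaussian policies** (Section 7): At one nat of divergence per effective horizon and slack $\Delta$, the optimal data cost scales as $\Delta^{-2}\ln(1/\Delta)$. Dejavu's test, corrected for its bias, needs order $\Delta^{-2.618}$ or more at every clip level.

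## 2 Related Work

**Clipped importance weights.** In one-step problems, clipping is analyzed by Bottou et al. (2013) and Sakhi et al. (2024). Ma et al. (2022) show that a truncated estimator is minimax for bandits up to constants. Multi-step methods modify PDIS (Precup et al., 2000) by clipping each step (Munos et al., 2016), by clipping recursively (Munos et al., 2016; Daley et al., 2023), or by varying the level with time (Zhang et al., 2026). All of these multi-step rules weight a cost by a function of the past. Proposition 4.2 bounds the bias of every such rule from below. Our weights beat that bound by also depending on later actions.

**Limits of off-policy evaluation.** Jiang & Li (2016) and Kallus & Uehara (2022) give variance lower bounds. Hu & Wager (2023) obtain polynomial minimax rates for partially observed systems that mix. Wang (2026) studies the instance-optimal exponent of sequential certification over a tree of histories. Theorem 5.1 solves the worst case instead and reduces it to two scalar equations. Its test uses off-policy betting (Karampatziakis et al., 2021) and the duality between worst-case growth and least favorable pairs (Grünwald et al., 2024).

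**Optimal stopping.** The ratio of a random walk's exponentiated maximum to its mean appears in the solution of a stopping problem by Darling et al. (1972). Lemma A.2 is essentially their identity. El Karoui & Meziou (2008) show that such running maxima give the martingale majorant of a supermartingale that is least in convex order. Martingale majorants are the usual dual objects for stopping (Rogers, 2002), and $x\ln(e/x)$ is the prophet bound of Hill & Kertz (1983). Our contribution is to turn majorants into off-policy statistics and to prove that these are optimal among all statistics and tests.

## 3 Preliminaries

**Instances.** An *instance* consists of a constrained Markov decision process (CMDP) on standard Borel spaces, a baseline $\pi$, and a candidate $\tilde\pi$ with $\tilde\pi(\cdot|s)\ll\pi(\cdot|s)$. The cost and next state $(c_t,s_{t+1})$ are drawn jointly given $(s_t,a_t)$. We normalize so that $c_t\in[0,1]$. For $\gamma\in(0,1)$, the candidate's cost return is
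$$J=(1-\gamma)\,\mathbb E_{\tilde\pi}\sum_{t\ge0}\gamma^tc_t\in[0,1].$$
The candidate is *safe* if $J\le\ell$. A cost rule that depends on the history is realized by a CMDP whose state records the history.

**Discounted weights.** Unmarked expectations are under the baseline, and $\mathcal F_t$ is the history through $c_t$. Let $\rho_t$ be the per-step importance weight, $\rho_{0:t}=\prod_{i\le t}\rho_i$, and $Z_t=\gamma^t\rho_{0:t}$. Then
$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=\gamma Z_{t-1},\qquad J=(1-\gamma)\sum_{t\ge 0}\mathbb E[Z_tc_t],\tag{1}$$
where the second equality is the PDIS identity. The *total weight* $A=(1-\gamma)\sum_tZ_t$ has mean one. Hence $\sup_tZ_t$ is integrable and $Z_t\to Z_\infty:=0$ almost surely. By (1), every stopping time $\sigma\le\infty$ satisfies
$$\mathbb EZ_\sigma=(1-\gamma)\sum_{t\ge 0}\mathbb E[Z_t\mathbf 1\{\sigma\le t\}]\le1.\tag{2}$$

**Statistics and bias.** A *statistic* $X$ is a possibly randomized function of one trajectory. It may use the two policies, but not the kernel or the initial distribution of the CMDP. It has *range* $w$ if $X\in[0,w]$. Its *error* on an instance is $J-\mathbb EX$.

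Its *bias* on a class of instances is the supremum of the error minus the infimum. This is the most slack a test can lose once it adds the smallest offset that makes $\mathbb EX$ an upper bound on $J$.

We work with infinite trajectories, so the lower bounds hold at every truncation horizon. Remark 4.5 handles truncation in the upper bounds.

**Trust regions.** Fix a *reference pair* of distributions $Q\ll P$. The *trust region* $\mathcal T$ is the class of instances with
$$\pi(\cdot|s)=PK_s,\qquad\tilde\pi(\cdot|s)=QK_s$$
for known Markov kernels $K_s$, measurable in $s$. Dynamics and costs are unrestricted. There are two main examples.

- *Bounded ratios.* If $\tilde\pi\le\kappa\pi$, take $P=\mathrm{Bernoulli}(1/\kappa)$ and $Q=\delta_1$.
- *Gaussian policies.* Suppose the policies have means $m(s),\tilde m(s)$, a common covariance $\Sigma(s)$, and KL divergence at most $D$ at each state. Take $P=\mathcal N(0,1)$ and $Q=\mathcal N(\sqrt{2D},1)$. With $d=(\tilde m-m)/\sqrt{2D}$, the kernel maps $\xi$ to $\mathcal N(m+d\xi,\ \Sigma-dd^\top)$.

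Given a baseline trajectory, draw each $\xi_t$ from its conditional law given $(s_t,a_t)$. The result has the law of a process in which $\xi_t\sim P$ is drawn afresh and $a_t\sim K_{s_t}(\cdot|\xi_t)$. Replacing $P$ by $Q$ in that process gives the candidate.

On $\mathcal T$ we therefore take $\rho_t=(dQ/dP)(\xi_t)$ and include $\xi_t$ in $\mathcal F_t$. Equations (1) and (2) still hold, and future weights are i.i.d. and independent of $\mathcal F_t$. This is the reduction to a dominating pair used for composition in differential privacy (Dong et al., 2022). A *canonical* instance has $\pi=P$ and $\tilde\pi=Q$ at every state.

## 4 The Optimal Statistic

Let $M_t$ be any martingale with $M_t\ge Z_t$. Starting from $Y_{-1}=0$, and reading $0/0$ as $0$, define
$$\boxed{\,Y_t=Y_{t-1}+\frac{(1-\gamma)Z_t}{M_t-\gamma Z_t}\,(c_t-Y_{t-1}),\qquad X_t=(M_t-\gamma Z_t)\,Y_t.\,}\tag{3}$$
Thus $Y_t$ is a moving average of the costs.

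**Lemma 4.1** (Majorants give statistics). *The process $X_t$ is a submartingale with $0\le X_t\le M_t$ and*
$$\mathbb EX_t=(1-\gamma)\sum_{i\le t}\mathbb E[Z_ic_i].$$
*See Appendix A.1 for a proof.*

The choice $M_t=Z_t+(1-\gamma)\sum_{i<t}Z_i$ gives PDIS. Other majorants can do better. Define the *stopping value*
$$B(w)=\sup_\sigma\mathbb E(Z_\sigma-w)^+,$$
where $\sigma$ ranges over stopping times of the state-action history.

A *causal clip* of range $w$ is a statistic $\sum_tW_tc_t$ in which $W_t\ge0$ is a function of the state-action history through time $t$, and $\sum_tW_t\le w$. Both clips considered by Tangri & Calliess are causal.

**Proposition 4.2** (Least bias for given dynamics). *Fix the policies and the law of the states and actions. Consider the class in which each $c_t$ is an arbitrary $[0,1]$-valued function of the state-action history through time $t$.*

*(a) The infimum of the bias over statistics of range $w$ is $B(w)$.*

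*(b) Every causal clip of range $w$ has bias at least $\mathbb E(A-w)^+$.*

*See Appendix A.2 for a proof.*

The statistics behind part (a) are tailored to the dynamics and to $w$. On a trust region, neither is needed. Let
$$G=\sup_{j\ge0}\prod_{i=1}^{j}\gamma\rho_i\ \ge1,\qquad g=\mathbb EG\le\frac1{1-\gamma},$$
and define the *running peak* and the *peak weight*
$$L_t=\frac1g\max_{i\le t}Z_i,\qquad L=\frac1g\sup_{t\ge0}Z_t.$$
The law of $L$ depends only on $(P,Q,\gamma)$, and $\mathbb EL=1$. With $G'$ an independent copy of $G$, put
$$M_t=\mathbb E[L\mid\mathcal F_t]=\mathbb E_{G'}\max\{L_t,\ Z_tG'/g\}\ \ge Z_t.\tag{4}$$
This is a known function of $(L_t,Z_t)$. The *peak statistic* is $X^\star=\lim_tX_t$, computed by (3) from this majorant.

**Theorem 4.3** (Optimality of the peak statistic). *Fix any reference pair.*

*(a) On every instance in $\mathcal T$, we have $0\le X^\star\le L$ and $\mathbb EX^\star=J$.*

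*(b) For every $w>0$, the least bias on $\mathcal T$ of a statistic of range $w$ is $\mathbb E(L-w)^+$. It is attained by $\min(X^\star,w)$.*

*(c) There is an instance in $\mathcal T$ on which every nonnegative statistic $X$ that is unbiased on $\mathcal T$ satisfies $\mathbb E\psi(X)\ge\mathbb E\psi(L)$ for all convex $\psi$. Among such statistics, $X^\star$ therefore minimizes $\sup_{\mathcal T}\mathbb E\psi(X)$ for all nondecreasing convex $\psi$ at once.*

*See Appendix A.3 for a proof.*

Whenever $Z_t$ sets a positive record, (4) gives $M_t=Z_t$, so the step size in (3) is one. The peak statistic therefore discards every cost before the peak. It stays unbiased because a cost receives extra weight on the trajectories that set no later record.

**Remark 4.4** (Separation from all causal clips). Take the trust region $\tilde\pi\le\pi/\gamma$. Then $G=1$ and $L=\rho_0\le1/\gamma$, so $X^\star$ has range $1/\gamma$ and *zero* bias. On canonical instances, $A$ is a geometric variable scaled to mean one, which tends to a standard exponential as $\gamma\to1$. By Proposition 4.2(b), every causal clip of the same range has bias at least $1/e-o(1)$.

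**Remark 4.5** (Truncation). If only $H$ steps are observed, extend the trajectory with fresh draws of $\xi_t$ and costs equal to one. Then $\mathbb EX^\star\in[J,J+\gamma^H]$, which matches Dejavu's truncation offset. The optimal bias bound grows by at most $\gamma^H$. The test below stays valid and loses at most $\gamma^H$ of slack.

## 5 The Minimax Data Cost

A *test* observes i.i.d. baseline trajectories and promotes the candidate at a possibly randomized stopping time $N\le\infty$. It is *valid* at level $\alpha$ if $\mathbb P(N<\infty)\le\alpha$ on every instance in $\mathcal T$ with $J>\ell$. For a *slack* $\Delta$ with $0<\Delta<\ell<1$, the *minimax data cost* is
$$N^\star=\inf_{\text{valid tests}}\ \sup_{\mathcal T:\ J\le\ell-\Delta}\mathbb EN.$$

Write $\mathrm{kl}$ for the Bernoulli KL divergence, and define
$$I=\inf\big\{\mathbb E\,\mathrm{kl}(p(L),q(L))\ :\ \mathbb E[Lp(L)]\le\ell-\Delta,\ \ \mathbb E[Lq(L)]\ge\ell\big\},\tag{5}$$
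over measurable $p,q:[0,\infty)\to[0,1]$. This is the least divergence between the two hypotheses in a one-step problem with importance weight $L$ and a binary cost.

For multipliers $u,v>0$, let $[\,\cdot\,]_0^1$ denote projection onto $[0,1]$, and set $q(0)=0$ and
$$q(x)=\Big[\frac1{1-e^{-ux}}-\frac1{vx}\Big]_0^1,\qquad r(x,y)=1+vx\,(q(x)-y),\qquad p(x)=q(x)\,r(x,1).\tag{6}$$
From trajectories indexed by $j$, form the capital
$$\boxed{\,K_n=\prod_{j=1}^n\Big(1+v\big(L^{(j)}q(L^{(j)})-X^{\star(j)}\big)\Big).\,}\tag{7}$$

**Theorem 5.1** (The data cost of the best test). *We have $0<I<\infty$, and there are $u,v>0$ for which (6) attains (5) with equality in both constraints. For these multipliers, promoting when $K_n\ge1/\alpha$ is valid. Moreover,*
$$\frac{\ln(1/\alpha)}I\ \le\ N^\star\ \le\ \frac{\ln(1/\alpha)}I+\frac v{I^2},$$
*and this test achieves the upper bound. The last term does not depend on $\alpha$. See Appendix A.4 for a proof.*

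The lower bound covers every valid test, including model-based and doubly robust ones. Proposition 6.1 of Tangri & Calliess covers only bets on their statistic.

The capital (7) differs from Dejavu's in two ways. It uses $X^\star$, and it replaces the threshold $\ell$ by a random threshold $Lq(L)$ of mean $\ell$. That threshold grows with $L$, so no clip is needed. The test also fits their lifetime guarantee: report the upper bound $\ell$ after promotion and the bound $1$ before it.

## 6 A Statistic for Arbitrary Policies

A bound on average KL divergence need not give a useful trust region. For arbitrary policies we use the actual per-step weights $\rho(s_t,a_t)$. Set $z_0=\min(w,\rho_0)$ and $X^\circ_0=(1-\gamma)z_0c_0$. For $t\ge1$, let
$$z_t=\min(w,\gamma z_{t-1}\rho_t),\qquad\bar z_t=\mathbb E_{a\sim\pi(\cdot|s_t)}\min\big(w,\gamma z_{t-1}\rho(s_t,a)\big),$$
$$X^\circ_t=\frac{w-z_t}{w-\bar z_t}\,X^\circ_{t-1}+(1-\gamma)z_tc_t,\qquad X^\circ=\lim_tX^\circ_t.\tag{8}$$
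The recursion for $z_t$ is a discounted form of the recursive clips of Munos et al. (2016) and Daley et al. (2023). The factor multiplying $X^\circ_{t-1}$ has conditional mean one, and it keeps the whole sum below $w$.

A statistic *never overestimates* if $\mathbb EX\le J$ on every instance.

**Theorem 6.1** (The price of unknown dynamics).

*(a) The statistic $X^\circ$ has range $w$, and on every instance*
$$0\le J-\mathbb EX^\circ\le\min\Big\{B(w)\ln\frac e{B(w)},\ \ (2\ln2)\,B(w/2)\Big\}.$$

*(b) Fix $w\ge1$ and $\lambda>1$. There is a sequence of instances with $0<B(w)\to0$ along which every statistic of range $w$ that never overestimates has*
$$J-\mathbb EX\ge\Big(\frac{1-1/\lambda}{\ln(\lambda/\gamma)}-o(1)\Big)B(w)\ln\frac e{B(w)}.$$

*See Appendix A.5 for a proof.*

The logarithm is thus necessary at every discount factor. The constant in (b) tends to one as $\gamma\to1$ and then $\lambda\to1$, so the constant of the first bound in (a) cannot be lowered.

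Part (a) also removes Assumption 4.2 from Dejavu. Use the standard complement device (cf. Bottou et al., 2013) and compute $X^\circ$ from the costs $1-c_t$. Then $J\le\mathbb E[1-X^\circ]$ on every instance, and $1-X^\circ$ lies in an interval of width $w$. The slack lost is at most the bound in (a). Stopping (8) after $H$ steps loses at most $\gamma^H$ more.

## 7 Gaussian Policies

Take the Gaussian trust region with divergence $D>0$, and put
$$h=\frac D{\ln(1/\gamma)},\qquad\bar h=\frac{h+\sqrt{h^2+4h}}2>h.$$
Here $h$ is the divergence accumulated over one effective horizon. On canonical instances, the cumulative clip at level $w$ has range $w$ and bias
$$b_{\rm cum}(w)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E(\rho_{0:t}-w)^+.$$
By the *corrected Dejavu test* we mean the test of Tangri & Calliess with the bias bound of their Proposition 4.6 added to its truncation offset.

**Proposition 7.1** (Rates). *Fix $\gamma$, $D$ and $\ell$. Implied constants depend only on these.*

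*(a) As $w\to\infty$, the optimal bias is $\Theta(w^{-1/h})$, while $b_{\rm cum}(w)=\Omega(w^{-1/\bar h})$.*

*(b) As $\Delta\to0$,*
$$\frac1I\asymp\begin{cases}\Delta^{-2},&h<1,\\ \Delta^{-2}\ln(1/\Delta),&h=1,\\ \Delta^{-1-h},&h>1.\end{cases}$$

*(c) As $\Delta\to0$, there is an instance with slack $\Delta$ on which the corrected Dejavu test has $\mathbb EN=\Omega(\Delta^{-1-\bar h}\ln(1/\alpha))$, for every clip level and horizon.*

*See Appendix A.6 for a proof.*

Since $\bar h>\max(1,h)$ whenever $h>1/2$, the corrected test is polynomially suboptimal throughout that range.

Clipping the entire PDIS sum at $w$ has bias $\mathbb E(A-w)^+$, the bound of Proposition 4.2(b). This already has the optimal exponent, by the tail theorem for perpetuities (Goldie, 1991). Its constant can be much larger than the optimum, as Table 1 illustrates.

**Table 1.** Bias at Dejavu's clip level $w=e$, in the Brownian model of the limit $\gamma\to1$ at fixed $h$.

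| $h$ | Cumulative clip | Bound for all causal clips | Peak statistic |
|---|---|---|---|
| $1/6$ | 0.027 | 0.0046 | 0.00014 |
| $1/2$ | 0.123 | 0.063 | 0.020 |
| $1$ | 0.241 | 0.163 | 0.092 |

In this model $\ln Z_t$ has drift $-(1+h)$ and variance rate $2h$. The cumulative clip has bias $w^{-1/\bar h}/(1+2/\bar h)$. The middle entries use the fact that $1/(hA)$ is Gamma distributed with shape $1+1/h$ (Dufresne, 1990). The peak weight is Pareto, which gives the optimal bias $h(1+h)^{-1-1/h}w^{-1/h}$. No theorem above depends on the table.

## 8 Conclusion

For worst-case off-policy safety testing under a trust region, the relevant importance weight of a trajectory is its peak discounted weight. Its law determines the least bias at every range, the least convex risk of a nonnegative unbiased statistic, and the leading term of the minimax data cost. A single moving average of the costs attains all three. Without a trust region, a similar recursion loses only a logarithmic factor in bias.

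## 9 Limitations and Future Work

The lower bounds use environments whose states record the history, and a small state space can permit cheaper tests. Theorems 4.3 and 5.1 are minimax statements, so other statistics can be better on particular instances. The optimal bet is tuned to a target slack, although its validity does not depend on that target.

The lower bound of Theorem 5.1 lets the next state record the current cost. If costs must be a known function of the state, charging each cost one step later gives the same bound with $(\ell/\gamma,\Delta/\gamma)$ in (5), provided $\ell<\gamma$.

We analyze one test at a time and report no experiments. The performance of (3) and (8) on control benchmarks remains to be measured.

## References

- Bottou, L., et al. Counterfactual reasoning and learning systems. *JMLR*, 2013.
- Daley, B., White, M., Amato, C., and Machado, M. C. Trajectory-aware eligibility traces for off-policy reinforcement learning. *ICML*, 2023.
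- Darling, D. A., Liggett, T., and Taylor, H. M. Optimal stopping for partial sums. *Ann. Math. Statist.*, 1972.
- Dong, J., Roth, A., and Su, W. J. Gaussian differential privacy. *JRSS B*, 2022.
- Dufresne, D. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.*, 1990.
- El Karoui, N. and Meziou, A. Max-plus decomposition of supermartingales and convex order. *Ann. Probab.*, 2008.
- Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
- Goldie, C. M. Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.*, 1991.
- Grünwald, P., de Heide, R., and Koolen, W. Safe testing. *JRSS B*, 2024.
- Hill, T. P. and Kertz, R. P. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. AMS*, 1983.
- Hu, Y. and Wager, S. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*, 2023.
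- Jiang, N. and Li, L. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
- Kallus, N. and Uehara, M. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.*, 2022.
- Karampatziakis, N., Mineiro, P., and Ramdas, A. Off-policy confidence sequences. *ICML*, 2021.
- Lorden, G. On excess over the boundary. *Ann. Math. Statist.*, 1970.
- Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022.
- Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.
- Precup, D., Sutton, R. S., and Singh, S. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.
- Rogers, L. C. G. Monte Carlo valuation of American options. *Math. Finance*, 2002.
- Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335, 2024.
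- Tangri, R. and Calliess, J.-P. Probably safe sim-to-real transfer with lifetime validity. arXiv:2611.09344, 2026.
- Wang, R. The certification exponent: Instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345, 2026.
- Zhang, Y., et al. Rethinking importance sampling in LLM policy optimization: A cumulative token perspective. arXiv:2605.07331, 2026.

## A Proofs

### A.1 Proof of Lemma 4.1

Since $M_t\ge Z_t\ge0$, the step size in (3) lies in $[0,1]$. Hence $Y_t\in[0,1]$ and $0\le X_t\le M_t$. Multiplying the update by $M_t-\gamma Z_t$ gives
$$X_t=(M_t-Z_t)Y_{t-1}+(1-\gamma)Z_tc_t.$$
This also holds when $M_t-\gamma Z_t=0$, because then $M_t=Z_t=0$. In particular, $X_0=(1-\gamma)Z_0c_0$.

For $t\ge1$, (1) gives $\mathbb E[M_t-Z_t\mid\mathcal F_{t-1}]=M_{t-1}-\gamma Z_{t-1}$. Therefore
$$\mathbb E[X_t\mid\mathcal F_{t-1}]=X_{t-1}+(1-\gamma)\,\mathbb E[Z_tc_t\mid\mathcal F_{t-1}],$$
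and both remaining claims follow. ∎

### A.2 Proof of Proposition 4.2

All our lower bounds on bias use the following comparison.

**Lemma A.1** (Switching the cost off). *Fix the policies and dynamics, and let $\sigma$ be a stopping time of the state-action history. Let instance 1 have $c_t=1$, and instance 2 have $c_t=\mathbf 1\{t<\sigma\}$. The errors of any nonnegative integrable statistic satisfy*
$$\mathrm{err}_1-\mathrm{err}_2\ \ge\ \mathbb EZ_\sigma-\mathbb E_1[X;\ \sigma<\infty].$$

*Proof.* By (1) and (2), $J_1-J_2=\mathbb EZ_\sigma$. Couple the instances by sharing the states, the actions and the randomization of $X$. Their trajectories coincide on $\{\sigma=\infty\}$. Since $X\ge0$, this gives $\mathbb E_2X\ge\mathbb E_1[X;\sigma=\infty]$. Subtracting proves the claim. ∎

**Part (a), lower bound.** In the definition of $B(w)$ we may assume $Z_\sigma>w$ whenever $\sigma<\infty$, by setting $\sigma=\infty$ otherwise. For $X\le w$, Lemma A.1 then gives
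$$\mathrm{err}_1-\mathrm{err}_2\ge\mathbb EZ_\sigma-w\,\mathbb P(\sigma<\infty)=\mathbb E(Z_\sigma-w)^+.$$
Take the supremum over $\sigma$.

**Part (a), upper bound.** In this class, $\mathcal F_t$ is the state-action history. Let $U_t$ be the Snell envelope of $(Z_t-w)^+$, that is, its least supermartingale majorant. Then $\mathbb EU_0=B(w)$. The martingale
$$V_t=U_0+\sum_{i=1}^t\big(U_i-\mathbb E[U_i\mid\mathcal F_{i-1}]\big)$$
satisfies $V_t\ge U_t\ge0$ and does not depend on the costs.

Apply Lemma 4.1 with $M_t=w+V_t\ge Z_t$. It gives $\mathbb E(X_t-w)^+\le\mathbb EV_t=B(w)$ and $0\le J-\mathbb EX_t\le\gamma^{t+1}$. So the error of $\min(X_t,w)$ lies in $[0,B(w)+\gamma^{t+1}]$. Let $t\to\infty$.

**Part (b).** Put $d_t=(1-\gamma)Z_t-W_t$, so that the error is $\sum_t\mathbb E[d_tc_t]$. The costs $c_t=\mathbf 1\{d_t>0\}$ and $c_t=\mathbf 1\{d_t<0\}$ give errors that differ by $\mathbb E\sum_t|d_t|$. Finally,
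$$\sum_t|d_t|\ge\Big(A-\sum_tW_t\Big)^+\ge(A-w)^+.\qquad∎$$

### A.3 Proof of Theorem 4.3

Let $G_t=\sup_{j\ge0}\prod_{i=t+1}^{t+j}\gamma\rho_i$. It has the law of $G$ and is independent of $\mathcal F_t$. We have $L=\max(L_t,Z_tG_t/g)$, which proves (4). At $t=0$ this reads $L=\rho_0G_0/g$, so $\mathbb EL=1$.

**Lemma A.2** (Peak identity). *For $w\ge0$, let $\sigma_w=\inf\{t:L_t>w\}$. Then $\{\sigma_w<\infty\}=\{L>w\}$ and $\mathbb EZ_{\sigma_w}=\mathbb E[L;L>w]$. Moreover, every bounded measurable $f$ satisfies*
$$(1-\gamma)\sum_{t\ge0}\mathbb E[Z_tf(L_t)]=\mathbb E[Lf(L)].\tag{9}$$

*Proof.* The first claim holds because $L_t\uparrow L$. On $\{\sigma_w=t\}$ we have $L_t=Z_t/g$, so $L=Z_tG_t/g$. By independence, $\mathbb E[L;\sigma_w=t]=\mathbb E[Z_t;\sigma_w=t]$. Summing over $t$ gives the second claim.

By (2), the second claim is (9) for $f=\mathbf 1_{(w,\infty)}$. Each side of (9) integrates $f$ against a probability measure on $(0,\infty)$, and these intervals determine such a measure. ∎

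**Part (a).** By Lemma 4.1, $X_t$ is a nonnegative submartingale dominated by the uniformly integrable martingale $M_t=\mathbb E[L\mid\mathcal F_t]$. It therefore converges almost surely and in mean. Since $M_t\to L$, the limit lies in $[0,L]$. Its mean is $J$ by Lemma 4.1 and (1).

**Part (b).** By (a), the error of $\min(X^\star,w)$ is $\mathbb E(X^\star-w)^+$, which lies in $[0,\mathbb E(L-w)^+]$.

For the converse, apply Lemma A.1 with $\sigma=\sigma_w$ to the canonical policies, with the state recording the past actions. By Lemma A.2, every statistic of range $w$ has
$$\mathrm{err}_1-\mathrm{err}_2\ge\mathbb E[L;L>w]-w\,\mathbb P(L>w)=\mathbb E(L-w)^+.$$

**Part (c).** Use the same two instances, and note that instance 1 does not depend on $w$. An unbiased statistic has both errors zero, so $\mathbb E_1[X;L>w]\ge\mathbb E[L;L>w]$. For every $w\ge0$, it follows that
$$\mathbb E_1(X-w)^+\ge\mathbb E_1[X-w;\ L>w]\ge\mathbb E(L-w)^+.$$
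Also $\mathbb E_1X=1=\mathbb EL$. These two facts characterize the convex order. For nondecreasing $\psi$, part (a) gives $\mathbb E\psi(X^\star)\le\mathbb E\psi(L)$ on every instance in $\mathcal T$. ∎

### A.4 Proof of Theorem 5.1

**A pointwise inequality.** Fix $u,v>0$. For $x>0$, put
$$e_0(x)=\frac{vx}{1-e^{-ux}},\qquad e_1(x)=\frac{vx}{e^{ux}-1}=e^{-ux}e_0(x)=e_0(x)-vx.$$
Then $e_0$ increases, $e_1$ decreases, and $q(x)=[(e_0(x)-1)/(vx)]_0^1$.

Call $x$ *active* if $0<q(x)<1$, or equivalently $e_1(x)<1<e_0(x)$. Every point above an active point is active. At an active point, $r(x,0)=e_0(x)$ and $r(x,1)=e_1(x)$. At an inactive point, $p(x)=q(x)\in\{0,1\}$. In both cases $1-p(x)=(1-q(x))\,r(x,0)$.

We claim that, for all $x\ge0$ and $y\in[0,1]$, we have $r(x,y)>0$ and
$$\ln r(x,y)\ \ge\ \mathrm{kl}(p(x),q(x))+ux\,(p(x)-y).\tag{10}$$
The case $x=0$ is trivial. Since $r$ is affine in $y$ and the logarithm is concave, it suffices to check $y\in\{0,1\}$.

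- If $x$ is active, then $\mathrm{kl}(p,q)=p\ln e_1+(1-p)\ln e_0=\ln e_0-uxp$. Both endpoints give equality.
- If $q=0$, then $y=0$ gives equality. The case $y=1$ reads $1-vx\ge e^{-ux}$, which is $e_0\le1$.
- If $q=1$, then $y=1$ gives equality. The case $y=0$ reads $1+vx\ge e^{ux}$, which is $e_1\ge1$.

**Choice of the multipliers.** For $p',q'\in[0,1]$, the variational formula for KL divergence and $\ln z\le z-1$ give
$$\mathrm{kl}(p',q')\ge\mathbb E_{y\sim\mathrm{Ber}(p')}\ln r(x,y)+1-\mathbb E_{y\sim\mathrm{Ber}(q')}r(x,y).$$
By (10), the right side is at least $\mathrm{kl}(p,q)+ux(p-p')-vx(q-q')$. Hence $(p(x),q(x))$ minimizes $\mathrm{kl}(p',q')+uxp'-vxq'$.

On $[0,\infty)^2$, define the dual function
$$F(u,v)=\mathbb E\min_{p',q'\in[0,1]}\big\{\mathrm{kl}(p',q')+uLp'-vLq'\big\}-u(\ell-\Delta)+v\ell.$$
It is concave and Lipschitz, and $F\le I$ by weak duality. We record three further properties.

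- Taking constants $p'\in(0,\ell-\Delta)$ and $q'\in(\ell,1)$ shows that $F\to-\infty$ as $u+v\to\infty$.
- Taking $p'=q'=0$ shows $F(u,0)\le0$, and taking $p'=q'=1$ shows $F(0,v)\le0$.
- For $z\ge0$, Pinsker's inequality and $|p'-q'|\le1$ give $\mathrm{kl}(p',q')+z(p'-q')\ge-\min(z,z^2)$.

With $\phi(t)=\mathbb E[L\min(1,tL)]$, the last property yields
$$I\ge F(t,t)\ge t\,(\Delta-\phi(t)).\tag{11}$$
By dominated convergence $\phi(t)\to0$ as $t\to0$, so $F$ takes a positive value. It therefore has a maximizer with $u,v>0$, and $I>0$.

At any interior point, the vector
$$\big(\mathbb E[Lp(L)]-(\ell-\Delta),\ \ \ell-\mathbb E[Lq(L)]\big)$$
is a supergradient of $F$. It is continuous in $(u,v)$ by (6) and dominated convergence, so it is the gradient. It vanishes at the maximizer. The pair $(p,q)$ is then feasible for (5), and its objective equals $F(u,v)\le I$. Thus
$$\mathbb E[Lp(L)]=\ell-\Delta,\qquad\mathbb E[Lq(L)]=\ell,\qquad\mathbb E\,\mathrm{kl}(p(L),q(L))=I<\infty.\tag{12}$$

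**Validity and the upper bound.** Each factor of (7) is a copy of $R=r(L,X^\star/L)$, which is positive because $X^\star\in[0,L]$. By (12), $\mathbb ER=1+v(\ell-J)$. If $J>\ell$, the capital is a nonnegative supermartingale started at one. Ville's inequality then bounds the promotion probability by $\alpha$.

If $J\le\ell-\Delta$, then (10) and (12) give
$$\mu:=\mathbb E\ln R\ge I+u(\ell-\Delta-J)\ge I.$$
Also $-uL\le\ln R\le\ln(1+vL)\le\sqrt{vL}$. So $\ln R$ is integrable and $\mathbb E[((\ln R)^+)^2]\le v$.

Lorden (1970) shows that a random walk whose increments $W$ have mean $\mu>0$ overshoots any nonnegative level by at most $\mathbb E[(W^+)^2]/\mu$ in expectation. With Wald's identity, this gives
$$\mathbb EN\le\frac{\ln(1/\alpha)}\mu+\frac v{\mu^2}\le\frac{\ln(1/\alpha)}I+\frac v{I^2}.$$

**Two hard instances.** Use the canonical policies, with the state recording all past actions and costs. Costs are binary. Write $r_{-1}=1$ and $r_t=r(L_t,c_t)$. In instance $\mathsf U$, draw $c_t\sim\mathrm{Ber}(k_t)$ with
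$$k_t=q(L_t)+\frac{1-r_{t-1}}{vL_t},$$
and take $k_t=0$ if $L_t=0$.

We check that $k_t\in[0,1]$. If $L_t$ is inactive, so are all earlier running peaks. By induction, $r_{t-1}=1$, $c_t=k_t=q(L_t)$ and $r_t=1$. If $L_t$ is active, then $r_{t-1}$ is either $1$, or one of $e_0(L_{t-1}),e_1(L_{t-1})$ with $L_{t-1}$ active. By monotonicity it lies in $[e_1(L_t),e_0(L_t)]$. Hence $k_t=(e_0(L_t)-r_{t-1})/(vL_t)\in[0,1]$.

The choice of $k_t$ makes the conditional mean of $r_t$ equal to $r_{t-1}$. We may therefore define instance $\mathsf S$ by multiplying the conditional probability of each value of $c_t$ by $r_t/r_{t-1}$.

In both instances the baseline's actions are i.i.d. and unaffected by the costs. Condition on the whole action sequence. Then $r_t$ is the likelihood ratio of $(c_0,\dots,c_t)$ under $\mathsf S$ against $\mathsf U$. Its mean under $\mathsf U$ is one, so by (6),
$$\mathbb P_{\mathsf U}(c_t=1\mid\text{actions})=q(L_t),\qquad\mathbb P_{\mathsf S}(c_t=1\mid\text{actions})=q(L_t)\,r(L_t,1)=p(L_t).$$
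By (1), (9) and (12), the cost returns are $J_{\mathsf U}=\ell$ and $J_{\mathsf S}=\ell-\Delta$.

Since $Z_t\to0$, there is almost surely a finite first time $T$, determined by the actions, with $L_T=L$. Whenever $L_t=L_{t-1}$, the formula for $k_t$ gives $k_t=c_{t-1}$. So in both instances the cost is constant from time $T$ on.

Given the actions, the likelihood ratio of the entire cost sequence is therefore $r(L,c_T)$, and the conditional divergence is $\mathrm{kl}(p(L),q(L))$. Averaging over the actions, one infinite trajectory has
$$\mathrm{KL}(\mathbb P_{\mathsf S}\,\|\,\mathbb P_{\mathsf U})=I.$$

**The lower bound.** Let $\mathsf U_\epsilon$ start, with probability $\epsilon$, in an extra absorbing state of cost one, and otherwise run $\mathsf U$. Its cost return exceeds $\ell$, and $\mathrm{KL}(\mathbb P_{\mathsf S}\|\mathbb P_{\mathsf U_\epsilon})\le I-\ln(1-\epsilon)$.

Take a valid test with $\mathbb E_{\mathsf S}N<\infty$. The event $\{N<\infty\}$ has probability one under $\mathsf S$ and at most $\alpha$ under $\mathsf U_\epsilon$. Wald's identity for the log-likelihood ratio and the data-processing inequality give
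$$\big(I-\ln(1-\epsilon)\big)\,\mathbb E_{\mathsf S}N\ge\ln(1/\alpha).$$
Let $\epsilon\to0$. ∎

### A.5 Proof of Theorem 6.1

**Part (a).** We have $\bar z_t\le\gamma z_{t-1}\le\gamma w$, so the denominator in (8) is positive. We show by induction that $0\le X^\circ_t\le w-\gamma z_t$. This holds at $t=0$ because $z_0\le w$. If it holds at $t-1$, then $X^\circ_{t-1}\le w-\bar z_t$, and so
$$0\le X^\circ_t\le(w-z_t)+(1-\gamma)z_t=w-\gamma z_t.$$

Given $\mathcal F_{t-1}$ and $s_t$, the factor $(w-z_t)/(w-\bar z_t)$ has mean one. Thus $X^\circ_t$ is a bounded submartingale, and its limit has mean $(1-\gamma)\sum_t\mathbb E[z_tc_t]$.

Let $Z^*_t=\max_{i\le t}Z_i$. Induction gives $z_t=Z_t\min(1,w/Z_t^*)$. For $y\in(0,1)$, let $\sigma(y)=\inf\{t:Z_t>w/y\}$. Then
$$Z_t-z_t=Z_t\int_0^1\mathbf 1\{\sigma(y)\le t\}\,dy.$$
By (1), (2) and $c_t\in[0,1]$,
$$0\le J-\mathbb EX^\circ\le\int_0^1\mathbb EZ_{\sigma(y)}\,dy.$$

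On $\{\sigma(y)<\infty\}$ we have $w<yZ_{\sigma(y)}$. Hence $Z_{\sigma(y)}-w\ge(1-y)Z_{\sigma(y)}$ and $Z_{\sigma(y)}-w/2\ge(1-y/2)Z_{\sigma(y)}$ on that event. Together with (2), this gives
$$\mathbb EZ_{\sigma(y)}\le\min\Big\{1,\ \frac{B(w)}{1-y},\ \frac{B(w/2)}{1-y/2}\Big\}.$$
The minimum of the first two terms integrates to $B(w)\ln(e/B(w))$, read as zero if $B(w)=0$. The third integrates to $(2\ln2)B(w/2)$.

**Part (b).** For $n\ge1$ and $0\le j\le n$, put
$$\epsilon=(1-\gamma)(\gamma/\lambda)^n,\qquad\zeta_j=\frac w{1-\epsilon(\lambda/\gamma)^j}.$$
Then $w<\zeta_0<\dots<\zeta_n=w/\gamma$.

The state records the past actions and a switch that starts on. While the switch is on, the candidate plays action 1. The baseline plays 1 with probability $1/\zeta_0$ at time $0$ and $\gamma\zeta_{j-1}/\zeta_j$ at time $j\ge1$, and otherwise plays 0. Once the switch is off, it stays off and both policies play 0. All costs equal one.

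Let $E_j$ be the event $a_0=\dots=a_j=1$. On $E_j$ we have $Z_j=\zeta_j$. Off $E_j$, either $Z_j=0$, or the switch has turned off and $Z_j\le\gamma\zeta_n=w$.

For $0\le k\le n$, let environment $k$ turn the switch off right after time $k$. There $\mathbb P(E_k)=\gamma^k/\zeta_k$. Apply Lemma A.1 with $\sigma=k$ on $E_k$ and $\sigma=\infty$ otherwise. Since $X$ never overestimates, $\mathrm{err}_2\ge0$. So the error in environment $k$ is at least
$$(\zeta_k-w)\,\gamma^k/\zeta_k=\epsilon\lambda^k.$$

In the hard instance, the switch survives each step $j<n$ with probability $1/\lambda$ and turns off after time $n$. Its trajectory law is the mixture of these environments, with weights $\lambda^{-k}(1-1/\lambda)$ for $k<n$ and $\lambda^{-n}$ for $k=n$. All of them have $J=1$, so the error on the hard instance is at least
$$\epsilon\,\big(1+n(1-1/\lambda)\big).$$

On this instance, $(Z_j-w)^+=(\zeta_j-w)\mathbf 1_{E_j}$ has mean $\epsilon$ for every $j\le n$, and $(Z_j-w)^+=0$ for $j>n$. The events $E_j$ are nested, and each is a single history. So the process is a martingale up to time $n$ and a supermartingale overall. Optional stopping gives $B(w)=\epsilon$.

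Finally, $\ln(e/\epsilon)=n\ln(\lambda/\gamma)+O(1)$. Let $n\to\infty$. ∎

### A.6 Proof of Proposition 7.1

We use two standard facts about a random walk $S_t$ with nondegenerate Gaussian steps (Feller, 1971, Chapters XI–XII).

- *Cramér's estimate.* If $\mathbb Ee^{\eta S_1}=1$ with $\eta>0$, then $\mathbb P(\sup_tS_t>x)\sim Ce^{-\eta x}$ for some $C>0$.
- *The renewal theorem.* If the drift is $m>0$, the expected number of visits to $[x,x+d]$ tends to $d/m$ as $x\to\infty$.

For the Gaussian reference pair, $\mathbb E\rho_0^k=e^{k(k-1)D}$.

**Part (a).** The exponent $\eta=1+1/h$ satisfies $\mathbb E(\gamma\rho_0)^\eta=1$. The variable $\gamma gL$ is the supremum of the products $\prod_{i\le t}\gamma\rho_i$, so Cramér's estimate gives
$$\mathbb P(L>x)\asymp x^{-1-1/h}\qquad(x\to\infty).\tag{13}$$
Integrating gives $\mathbb E(L-w)^+\asymp w^{-1/h}$.

Next, $\theta=1/\bar h$ satisfies $\theta(1+\theta)=1/h$, so $\gamma\,\mathbb E\rho_0^{1+\theta}=1$. Tilt each step by the density $\gamma\rho_t^{1+\theta}$, and write $\mathbb E'$ for the tilted expectation. Under this law, $\ln\rho_{0:t}$ is a Gaussian walk with drift $(1+2\theta)D>0$, and
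$$b_{\rm cum}(w)=\frac{1-\gamma}\gamma\,\mathbb E'\sum_{t\ge0}\rho_{0:t}^{-1-\theta}(\rho_{0:t}-w)^+.$$
Each visit of $\rho_{0:t}$ to $[2w,3w]$ contributes at least $3^{-1-\theta}w^{-\theta}$ to the sum. By the renewal theorem, the expected number of visits tends to a positive constant. So $b_{\rm cum}(w)=\Omega(w^{-\theta})$.

**Part (b).** The function $\phi$ of (11) increases continuously from $0$ to $1$. By (13), as $t\to0$ it has order $t$, $t\ln(1/t)$ or $t^{1/h}$, according as $h<1$, $h=1$ or $h>1$. Its inverse $\phi^{-1}(\delta)$ therefore has order $\delta$, $\delta/\ln(1/\delta)$ or $\delta^h$.

Taking $t=\phi^{-1}(\Delta/2)$ in (11) gives
$$I\ge\tfrac12\Delta\,\phi^{-1}(\Delta/2).$$

For the other direction, let $t=\phi^{-1}(\Delta/\ell)$. The pair $q(x)=\ell$ and $p(x)=\ell(1-\min(1,tx))$ is feasible for (5). Since $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$,
$$I\le\frac\ell{1-\ell}\,\mathbb E\min(1,tL)^2\le\frac{\ell\,t\,\phi(t)}{1-\ell}=\frac{\Delta\,\phi^{-1}(\Delta/\ell)}{1-\ell}.$$
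The two bounds have the same order, which is the one claimed.

**Part (c).** Take a canonical instance with constant cost $\ell-\Delta$. At clip level $\rho_{\max}$ and horizon $H$, the corrected test uses the offset
$$b=\gamma^H+(1-\gamma)\sum_{t<H}\gamma^t\,\mathbb E(\rho_{0:t}-\rho_{\max})^+\ \ge\ \max\{\gamma^H,\ b_{\rm cum}(\rho_{\max})\}.$$
Its statistic has mean $(\ell-\Delta)(1-b)$ and its threshold is $\ell-b$. The remaining slack is
$$\Delta'=\Delta-b\,(1-\ell+\Delta)\le\Delta.$$

If $\Delta'\le0$, no bet has positive expected log-growth, so $\mathbb EN=\infty$.

Otherwise $b<\Delta/(1-\ell)$. Since $b_{\rm cum}$ is positive and nonincreasing, part (a) forces $\rho_{\max}=\Omega(\Delta^{-\bar h})$. Also $\gamma^H\le b\to0$. The headroom $\Gamma=\rho_{\max}(1-\gamma^H)-(\ell-b)$ is therefore $\Omega(\Delta^{-\bar h})$.

Proposition 6.1 of Tangri & Calliess (2026) states that their betting test, with headroom $\Gamma$ and slack $\Delta'$, has $\mathbb EN\ge2\ln(1/\alpha)\,\Gamma/\Delta'$. This is $\Omega(\Delta^{-1-\bar h}\ln(1/\alpha))$. ∎
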